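# Zero-point motion turns a random canyon into a marginal glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum particle in $\mathbb R^N$ whose potential energy is the squared violation of $\alpha N$ Gaussian quadratic equations, with $0<\alpha<1$ and no spherical constraint. We prove that, at every $\hbar,T>0$, each thermodynamic limit point of its correlation function is a mixture of solutions of a closed set of Schwinger–Dyson equations, and that the glassy solutions which occur are exactly marginal. For small $\hbar$ and $T\le c\hbar$, the particle is confined near the sphere where the classical equations become satisfiable, and replica symmetry is broken. For $T\ge A\hbar$, or for large $\hbar$, it is a liquid. When $T\to0$ after $N\to\infty$ and the Edwards–Anderson parameter is positive, the correlation function approaches it as $\tau^{-2}$. Limits are taken along subsequences, and uniqueness of the solutions is not claimed.

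## Introduction

Tunnelling helps a particle to leave a trap, so one expects quantum fluctuations to melt glasses. Mode coupling calculations indicate that weak quantum fluctuations can do the opposite [1].

Urbani [2] proposed to study this in a canyon landscape, the zero set of an underdetermined system of random quadratic equations. He computed the replica symmetric saddle point and located its instability numerically. The data suggested that a small $\hbar$ favours the glass, and that it confines the particle even where the classical measure escapes to infinity. The glass phase was left unsolved. He conjectured that its zero temperature correlations decay as $\tau^{-\nu}$ and asked for the exponent $\nu$.

Replica calculations in other mean field models give $\nu=2$ [3–5]. They rely on marginal stability, which is either imposed or read off from a Parisi ansatz. Rigorous work has established replica symmetry breaking and a transition in the quantum Sherrington–Kirkpatrick model [6,7], and the Schwinger–Dyson equations of the non-glassy SYK model [8]. We know of no earlier proof of marginality together with this power law in a quantum model with broken replica symmetry.

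Here we treat the unconstrained model of [2] for all $0<\alpha<1$. We derive the equations of its glass phase, including marginality (Theorem 3). We show that for small $\hbar$ a glass sets in at temperatures of order $\hbar$, so that it disappears in the classical limit (Theorem 6). Finally we prove that $\nu=2$ (Theorem 7).

The main idea is that a quantum pure state must be centred at a classical ground state of the sphere on which its centre lies. The radial force on the centre can then be computed in two ways, and the two answers agree only at marginality.

## The model

For vectors in $\mathbb R^N$ or $\mathbb R^M$ we write $(u,v)=u\cdot v/N$ and $\|u\|^2=(u,u)$, while $|u|$ is the Euclidean norm. Let $M/N\to\alpha\in(0,1)$. Let $J^1,\dots,J^M$ be independent symmetric matrices with independent centred Gaussian entries of variance $1+\delta_{ij}$. We call $J^\mu$ a *row*, and set

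$$J^\mu(u,v)=(u,J^\mu v),\qquad h(x)=\tfrac12J(x,x),\qquad y(x)=h(x)-\mathbf 1,$$

$$H=-\tfrac{\hbar^2}2\Delta+V,\qquad V=\tfrac12|y|^2 .$$

The target $p_0$ and the energy scale $\epsilon$ of [2] have been scaled into $\hbar$ and $T=1/\beta$. Unlike [2], we keep the diagonal couplings, so that the disorder is rotation invariant.

By standard net and $\chi^2$ estimates, for a suitable constant $L$ the event $\mathcal G$ on which

$$\|J(u,v)\|\le L\|u\|\|v\|,\qquad \sum_\mu|J^\mu u|^2\ge\tfrac\alpha2N^2|u|^2,\qquad |\Delta h|\le L \tag{1}$$

for all $u,v$ has probability at least $1-e^{-cN}$. Quantum averages are always restricted to $\mathcal G$.

By the Feynman–Kac formula, $Z=\operatorname{Tr}e^{-\beta H}$ is the mass of a measure $e^{-\int V}Dx$ on loops $x:\mathbb R/\beta\mathbb Z\to\mathbb R^N$. Here $Dx$ is the translation invariant Brownian loop measure. We denote the normalized measure by $G$ and its average by $\langle\cdot\rangle$. The joint law of $J$ and of independent replicas $x^1,x^2,\dots$ from $G$ is $\mathsf P$, and $\approx$ means that a difference tends to zero in $\mathsf P$-probability. The overlap is $R_{12}=(x^1(0),x^2(0))$. Positive constants $A,c$ never depend on $N$.

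## The classical phase space

We need the classical minimum on each sphere. Define

$$z(\ell;t,e)=\frac1\ell+e\ell-\frac{\alpha t}{1+t\ell},\qquad e_*'(t)=-\min_{\ell>0}z(\ell;t,e_*(t)),\qquad e_*(0)=\alpha. \tag{2}$$

While $e_*>0$ the minimizer $\ell(t)$ is unique, and is characterized by

$$e_*\ell^2+\alpha a^2=1,\qquad a=\frac{t\ell}{1+t\ell}. \tag{3}$$

Since $z\ge(1-\alpha)/\ell+e\ell$, the solution reaches zero at a finite value $q_J$, and

$$\sqrt{e_*(t)}\ge\sqrt{1-\alpha}\,(q_J-t)\qquad(t\le q_J). \tag{4}$$

We put $e_*=0$ beyond $q_J$. The sphere $\|x\|^2=q_J$ is the *jamming sphere*.

**Proposition 1.** *In probability, locally uniformly in $q\ge0$, we have $\min_{\|x\|^2=q}\|y(x)\|^2\to e_*(q)$.*

This is a preparatory result. The value is predicted by the replica solution of [9], and the upper bound is due to Montanari and Subag [10]. The lower bound adapts Mourrat's contact point argument [11], in the form used for perceptrons in [12].

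*Proof.* Uniformity in $q$ follows from (1), so we fix $q>0$.

*Upper bound.* Theorem 1 of [10] concerns $M$ independent centred Gaussian functions on the sphere, with covariance $\varphi$ of the normalized overlap. If $\varphi'(0)=0<\varphi(0)$, it provides with high probability a point where their mean square is at most $2u(1)+o(1)$. Here $u(0)=\varphi(0)/2$ and

$$2\alpha u'=-\inf_{\ell>0}\Big[\frac1\ell+2\alpha u\varphi''\ell-\frac{\alpha\varphi'}{1+\varphi'\ell}\Big].$$

Take $\varphi(t)=1+q^2t^2/2$ and rotate the Gaussian constant term onto $-\mathbf 1$. After rescaling $t$ and $\ell$ this is (2).

*A free energy bound.* Let $q<q_J$ and $b>0$, and let $\sigma$ be the uniform probability on $\|x\|^2=q$. For a random variable $R\in[0,q]$ put

$$\lambda_R(t)=\mathbb E[q-R\vee t],\qquad \rho_R(t)=\frac1b+\frac12\mathbb E[q^2-(R\vee t)^2],$$

$$\mathcal S(R)=\frac12\int_0^q\Big(\frac1{\lambda_R}-\frac1{q-t}\Big)dt,\qquad \mathcal V(R)=-\frac1{2\rho_R(0)}-\frac12\int_0^q\frac{t\,dt}{\rho_R}.$$

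Let $U$ take values $0=u_0<\dots<u_k<q$ with probabilities $p_{l+1}-p_l$, where $0=p_0<\dots<p_{k+1}=1$ and $k\ge1$. We claim that

$$\limsup\frac1N\mathbb E\log\int e^{-bV}d\sigma\le\mathcal S(U)+\alpha\mathcal V(U). \tag{5}$$

Take a Ruelle cascade $(w_\gamma)$ with parameters $p_1,\dots,p_k$. Take Gaussian vectors $f_\gamma$ with covariance $\eta_{\gamma\wedge\gamma'}I$, where $0=\eta_0\le\dots\le\eta_k$, and Gaussian functions $H_j$ with covariance $((x,x')/q)^j$. Let $NF(t,\eta,v)$ be the expected logarithm of

$$\sum_\gamma w_\gamma\int\exp\Big(-\frac b2\sum_{\mu\le\mathrm{Poisson}(tN)}y_\mu^2+x\cdot f_\gamma-\frac{Nq\eta_k}2+N^{2/5}\sum_{j\ge1}2^{-j}v_jH_j\Big)d\sigma .$$

For $v\in[0,2]^{\mathbb N}$ the last term changes $F$ by $o(1)$. Write $\eta\cdot U=\sum_l(p_{l+1}-p_l)\eta_lu_l$.

We first show that, uniformly for bounded $\eta$,

$$F(0,\eta,v)+\tfrac12\eta\cdot U\le\mathcal S(U)+o(1). \tag{6}$$

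Put $\lambda_l=\lambda_U(u_l)$, $K_0=1/\lambda_0$ and $K_l=K_{l-1}+p_l(\eta_l-\eta_{l-1})$. The spherical average of $e^{x\cdot f}$ increases with the radius. It is therefore at most

$$\int e^{x\cdot f-K_k|x|^2/2}dx\Big/\int_{\|x\|^2\ge q}e^{-K_k|x|^2/2}dx .$$

The cascade recursion then gives

$$2F(0,\eta,v)\le(K_k-\eta_k)q-1-\log(K_kq)+\sum_{l\geq1}\frac1{p_l}\log\frac{K_l}{K_{l-1}}+o(1).$$

Set $\phi_l=K_l\lambda_l-1-\log(K_l\lambda_l)$. Summation by parts turns the last bound into

$$2F(0,\eta,v)+\eta\cdot U-2\mathcal S(U)\le\frac{\phi_0}{p_1}-\sum_{l=1}^k\Big(\frac1{p_l}-\frac1{p_{l+1}}\Big)\phi_l+o(1).$$

Since $\phi_0=0$ and $\phi_l\ge0$, this proves (6).

Now fix $\varepsilon>0$ and maximize

$$F+\tfrac12\eta\cdot U-t(\mathcal V(U)+\varepsilon)-\sum_j2^{-j}(v_j-1)^2$$

over $t\in[0,\alpha]$, $\eta_k\le K$ and $v$. The function $F$ decreases in $t$. Hence (6), applied with $u_k$ slightly raised, shows that the maximizer has $\eta_k<K$ if $K$ is large. It also has $v_j\to1$. Suppose that it has $t>0$ along a subsequence.

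At the maximizer, the second differences of the convex function $v_j\mapsto NF$ with step $s$ are at most $2Ns^2$. The log partition function has variance $O(N)$, by Efron–Stein, the Gaussian Poincaré inequality and the bounded variance of the cascade logarithm. Convexity with $s=N^{-1/4}$ gives

$$N^{2/5}\,\mathbb E\big\langle|H_j-\mathbb E\langle H_j\rangle|\big\rangle=O(N^{3/4})=o(N^{4/5}).$$

So the limiting overlap array satisfies the Ghirlanda–Guerra identities. Such an array is nonnegative and is a limit of cascade arrays, and the expected log average of a fresh Gaussian factor is continuous in the law of the array [13]. The Gaussian cascade recursion therefore yields

$$\partial_tF=\mathbb E\log\langle e^{-by_{\rm new}^2/2}\rangle\to\mathcal V(R),$$

where $R$ has the limiting overlap law. Maximality in $t$ gives $\mathcal V(R)\ge\mathcal V(U)+\varepsilon$.

On the other hand, we may raise $\eta_i,\dots,\eta_k$ together, for any $i\geq1$. This gives

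$$\mathbb E\langle R\,1_{\gamma\wedge\gamma'\ge i}\rangle\ge\mathbb E\,U1_{U\ge u_i},$$

and both indicator events have probability $1-p_i$. Consequently $\mathbb E(R-s)_+\ge\mathbb E(U-s)_+$ for all $s\ge0$. It follows that $\rho_R\le\rho_U$, so $\mathcal V(R)\le\mathcal V(U)$, a contradiction. The maximum is thus at $t=0$, and (6) gives (5).

*Choice of $U$.* On $[0,q]$ set

$$\kappa(t)=\exp\int_t^q\ell,\qquad\lambda=\kappa\ell,\qquad\rho=\kappa(1+t\ell),\qquad\zeta=-\lambda'.$$

Equations (2) and (3) give

$$\rho'=-t\zeta,\qquad\Big(\frac{e_*}\kappa\Big)'=\frac{\alpha t}\rho-\frac1\lambda,\qquad\Big(\frac{e_*}{\kappa^2}\Big)'=\frac{\alpha t}{\rho^2},\qquad\Big(\frac{e_*-te_*'/2}\kappa\Big)'=0. \tag{7}$$

Differentiating (3) in the form $\lambda^{-2}=e_*/\kappa^2+\alpha t^2/\rho^2$, we find

$$\frac{t\zeta}\lambda=\frac{3\alpha a^2}{2(1-\alpha a^3)} .$$

So $\zeta>0$ for $t>0$. With $\varpi=(1-a)t\zeta/\lambda$, one obtains $ta'/a=1-\varpi$ and

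$$\frac{t\zeta'}\zeta=1-3\varpi+\frac a{1-a}\varpi(1-2\varpi).$$

The right side is concave in $\varpi$, and $0\le\varpi\le3a^2/[2(1+a+a^2)]$. At the two endpoints it equals $1$ and $(1-a)(2+6a+3a^2+a^3)/[2(1+a+a^2)^2]$. Both are positive, so $\zeta$ increases.

For large $b$, the function equal to $\zeta/b$ on $[0,q-\ell(q)/b)$ and to $1$ afterwards is thus a distribution function. By approximation, (5) applies to it. As $b\to\infty$ we have $b\lambda_U\to\lambda$ and $b\rho_U\to\rho$. By (1), a small cap around the minimizer shows that the left side of (5), divided by $b$, is at least $-\frac12\liminf\mathbb E\min\|y\|^2-O(b^{-1}\log b)$. Hence

$$\liminf\mathbb E\min\|y\|^2\ge\frac\alpha{\rho(0)}+\int_0^q\Big(\frac{\alpha t}\rho-\frac1\lambda\Big)dt=e_*(q),$$

where the equality is (7). Gaussian concentration of $\min\|y\|$ finishes the proof. ∎

Integrating $ta'/a=1-\varpi$ gives

$$q_J=\sqrt\alpha\,\exp\int_0^1\frac{3\alpha a(1-a)}{2-3\alpha a^2+\alpha a^3}\,da .$$

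At $\alpha=1/4$ this is $1/q_J\simeq1.87$, the threshold found numerically in [9].

## Solution of the quantum model

We first check that the problem is well posed. That zero-point energy can close a classically open valley is Simon's observation [14]. We need a version that is extensive in $N$. Let $\|x\|_*$ be the $\frac14$-Hölder norm of a loop with values in $(\mathbb R^N,\|\cdot\|)$.

**Lemma 2.** *Fix $\hbar,T>0$. On $\mathcal G$ and for large $N$, we have $Z<\infty$ and $G(\|x\|_*>s)\le e^{-cNs}$ for $s\ge A$. Moreover, for every vector $v$ depending only on $J$,*

$$\big\langle[v\cdot(x(\tau)-x(0))]^2\big\rangle\le\hbar^2|v|^2|\tau|. \tag{8}$$

*Proof.* Use $-\hbar^2\Delta+|f|^2\ge\hbar\operatorname{div}f$ with $f=\nabla V/(2L\sqrt{1+\|x\|^2})$. By (1), $|f|^2\le V/2$ and

$$2L\operatorname{div}f\ge\tfrac\alpha2N(\|x\|-1)-L|y|-3|y|^2/N-1 .$$

Thus $H\ge c\hbar N(\|x\|-2)$ for large $N$. Average this inequality with $H\ge-\hbar^2\Delta/2$. The Golden–Thompson inequality then gives $\operatorname{Tr}e^{-\beta(H-c'N\|x\|)}\le e^{AN}$, while a Gaussian trial state gives $Z\ge e^{-AN}$. This controls the centroid $\bar x=T\int x$. Since $V\ge0$, Gaussian concentration for the Brownian bridge controls the Hölder seminorm.

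Finally, $\langle v\cdot x(\tau)\;v\cdot x(0)\rangle$ is convex on $[0,\beta]$ by its spectral representation. Its slope at $0^+$ is $-\hbar^2|v|^2/2$, which gives (8). ∎

We may therefore assume throughout that $\|x\|_*\le A$.

Next we separate the frozen part of a loop. Let $\gamma_1\ge\gamma_2\ge\dots$ be the eigenvalues of $\langle x(0)x(0)^{\mathsf T}\rangle/N$. Pass to a subsequence along which $\mathbb E\gamma_j\to\bar\gamma_j$ for all $j$. The $\bar\gamma_j$ are decreasing and summable, so we can let $d\to\infty$ slowly enough that

$$d/N\to0,\qquad d\,\mathbb E\gamma_d\to0,\qquad\sum_{j\le d}|\mathbb E\gamma_j-\bar\gamma_j|\to0 .$$

We require the same of the two systems with deleted rows used below. Let $P$ project onto the first $d$ eigenvectors, and define

$$m=Px(0),\qquad\xi(\tau)=(1-P)x(\tau),\qquad q=\|m\|^2,\qquad C(\tau,\tau')=(\xi(\tau),\xi(\tau')).$$

By (8), $Px(\tau)\approx m$, which is the static ansatz of Bray and Moore [15]. Hence $(x(\tau),x(\tau'))\approx q+C(\tau,\tau')$. By construction,

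$$(\xi^1(\tau),x^2(\tau'))\approx0,\qquad\|P_F\xi(\tau)\|\approx0 \tag{9}$$

for any $J$-measurable subspace $F$ of dimension at most $2d$. The Hölder bound makes these statements uniform in time, and makes the kernels $C$ tight in the uniform norm.

In the limit $\mathbb Eq=\sum\bar\gamma_j$, while $\mathbb E\langle R_{12}^2\rangle=\mathbb E\sum\gamma_j^2$. So $q$ vanishes almost surely in the limit if and only if $R_{12}\approx0$.

**Theorem 3.** *Let $0<\alpha<1$ and $\hbar,T>0$. Every limit in law of $(q,C)$ almost surely has the following properties. One has $0\le q<q_J$, the kernel depends only on $\tau-\tau'$, and*

$$C(\tau)=\int_{[0,\infty)}\big(e^{-s\tau}+e^{-s(\beta-\tau)}\big)\mu(ds),\qquad0\le\tau\le\beta, \tag{10}$$

*for a finite positive measure $\mu$. With $\omega_n=2\pi nT$ and $C_n=\int_0^\beta C(\tau)e^{i\omega_n\tau}d\tau$, define*

$$B_n=\frac T2\sum_kC_kC_{n-k},\qquad\Pi_n=\frac1{1+qC_n+B_n},\qquad S_n=\alpha T\sum_kC_k\Pi_{n-k},\qquad\theta=\frac{\sqrt{e_*(q)}}{1+B_0}.$$

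*Then, for all $n\in\mathbb Z$,*

$$\frac1{C_n}=\frac{\omega_n^2}{\hbar^2}+\alpha q\Pi_n+S_n-\theta^2C_n. \tag{11}$$

*Moreover*

$$1-\theta^2C_0^2-\alpha(qC_0\Pi_0)^2\ge0,\qquad\text{with equality whenever }q>0. \tag{12}$$

For $q=0$ these are the saddle point equation and the replicon condition of [2]. For $q>0$, the equality in (12) supplies the missing equation for $q$.

The proof has five steps. We pass to further subsequences freely.

### Step 1: averages over the constraints

We need a way to sample twice from the same state. A *$\delta$-companion* of $x$ is a sample $x^i$ from $G$ conditioned on the ball

$$\|m^i-m\|+\|C^i-C\|_\infty<\delta .$$

We choose $\delta$ so that the boundary carries no limiting mass. For fixed $\delta$, the Gibbs weight of this ball is bounded away from zero in probability. Indeed, outside an event of small probability, $m$ is close to its first few coordinates and $C$ lies in a compact set, so finitely many small cells cover the possibilities. In particular (9) holds for companions.

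Put

$$r=y(m),\quad e=\|r\|^2,\quad g=(r,h(m)),\quad X(\tau)=J(m,\xi(\tau)),\quad Y(\tau,\tau')=J(\xi(\tau),\xi(\tau')).$$

We regard kernels as operators on $L^2(d\tau)$, and write $\circ$ for their pointwise product. Define

$$B=\tfrac12C\circ C,\qquad\Pi=(1+qC+B)^{-1},\qquad\chi=(1+B)^{-1}1,\qquad\Sigma=(\alpha\Pi-e\,\chi\otimes\chi)\circ C .$$

The identity part of $\Pi$ contributes multiplication by $\alpha C(\tau,\tau)$ to $\Sigma$.

**Lemma 4.** *Writing $y(\tau)=y(x(\tau))$, we have*

$$(y(\tau),r)\approx e\chi(\tau),\qquad(y(\tau),h(m))\approx g\chi(\tau),$$

$$(y(\tau),X(\tau'))\approx\alpha q(\Pi C)(\tau,\tau'),\qquad(y(\tau),Y(\tau,\tau'))\approx(\Sigma C)(\tau,\tau').$$

*Proof.* *Deleting two rows.* Primes refer to the system without the rows $\mu=1,2$. Then $dG/dG'=w/\langle w\rangle'$, where

$$w=\exp\Big(-\frac12\sum_{\mu\le2}\int y_\mu^2\Big)\le1 .$$

By Jensen's inequality, $-\log\langle w\rangle'$ has bounded moments. So $\mathsf P$ and $\mathsf P'$ are mutually contiguous. Also, each $J^\mu(x^i(\tau),x^j(\tau'))$, being conditionally Gaussian under $\mathsf P'$, has bounded moments under $\mathsf P$.

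Let $F$ be the sum of the ranges of $P$ and $P'$. Then $m-m'=P_F(\xi'(0)-\xi(0))\approx0$ by (9) and contiguity. Hence $(q',C')\approx(q,C)$.

Condition on the other rows and on the blocks $P'J^\mu P'$, $\mu=1,2$. For each loop these determine $r'_\mu=y_\mu(m')$. Under $\mathsf P'$ the fields $X'_\mu,Y'_\mu$ are centred Gaussian, and

$$y_\mu(\tau)\approx r'_\mu+X'_\mu(\tau)+\tfrac12Y'_\mu(\tau,\tau).$$

Their covariances between different replicas vanish, by (9). By Chebyshev's inequality, the $G'$-average of a bounded continuous function of these fields is close to its expectation over the remaining blocks. We apply this to the numerator and the denominator of a $G$-average.

The outcome is the following description under $\mathsf P$, given the conditioning and the loops. The fields of different rows and replicas are asymptotically independent, and each has its Gaussian law tilted by $\exp(-\frac12\int y_\mu^2)$. The mixed fields $J^\mu(\xi'^i,\xi'^j)$, $i\ne j$, stay independent and untilted.

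The tilted law is Gaussian, and $y_\mu$ has mean $\bar y=r'_\mu\Pi1$. A field whose untilted covariance with $y_\mu(\cdot)$ is $K(\cdot)$ acquires mean $-\int K\bar y$ and covariance $\Pi K$ with $y_\mu$. For our fields,

$$K=qC(\cdot,\tau')\ \text{ for }X'_\mu(\tau'),\qquad K=C(\cdot,\tau)C(\cdot,\tau')\ \text{ for }Y'_\mu(\tau,\tau'). \tag{13}$$

*The reaction of the centre.* Although $m\approx m'$, the value $r_\mu$ is not close to $r'_\mu$, because $m$ depends on the row. To compute the difference, fix $\tau_0$, take $k$ independent $\delta$-companions, and put $\hat m=k^{-1}\sum_ix^i(\tau_0)$. By (9),

$$\|\hat m-m\|\le\delta+Ak^{-1/2}+o(1).$$

By (1) and exchangeability of the rows, replacing $m$ by $\hat m$ changes $r_\mu,X_\mu,Y_\mu$ by the same order in $L^2$. In particular the squares of these variables are uniformly integrable.

Let $N\to\infty$, then $\delta\to0$, then $k\to\infty$. The ball defining companions may be replaced by its primed version. Jensen's inequality inside that ball gives contiguity uniformly in $\delta$, so $r'^i_\mu-r'_\mu\to0$ in probability. By the independence found above, $k^{-1}\sum_iX'^i_\mu(\tau_0)$ tends to the tilted mean

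$$\varsigma_\mu=-q(C\bar y)(\tau_0).$$

The terms pairing $k^{-1}\sum_i\xi'^i(\tau_0)$ with itself or with $\xi'$ tend to zero. Expanding the bilinear form gives

$$r_\mu\approx r'_\mu+\varsigma_\mu,\qquad X_\mu(\tau)\approx X'_\mu(\tau)-\varsigma_\mu,\qquad Y_\mu\approx Y'_\mu .$$

The left sides do not involve $\tau_0$, so $\varsigma_\mu$ does not depend on it. Therefore $X_\mu$ has conditional mean zero at all times. Taking means in $y_\mu\approx r_\mu+X_\mu+\frac12Y_\mu$ gives $\bar y=r_\mu-B\bar y$, that is, $\bar y=r_\mu\chi$.

*Summing over rows.* Given $(q,C,r_1,r_2)$, the two rows are thus asymptotically independent Gaussians. Their parameters are given by $\bar y=r_\mu\chi$ and (13), except that $X_\mu$ is centred. A second moment computation, followed by uniform integrability, lets us replace each summand of the four scalar products by its conditional expectation. This gives the stated formulas. ∎

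### Step 2: the Schwinger–Dyson equation

Let $v$ be a finite rank linear vector field on loops, with trigonometric polynomial time dependence and bounded coefficients that may depend on $J$. Let $\mathcal I$ be the Euclidean action, and put $\Xi=\partial_v\mathcal I-\operatorname{div}v$. Integration by parts and (1) give $\langle\Xi^2\rangle=\langle\partial_v\Xi\rangle=O(N)$. Hence

$$\int\Big[-\hbar^{-2}(\ddot v,x)+(y,J(x,v))\Big]d\tau\approx\frac{\operatorname{div}v}N. \tag{14}$$

First take $v(\tau)=\phi(\tau)\int\psi\xi$, whose divergence is $(N-d)\int\phi\psi$. Then take $v=P\bar x$, whose divergence is $d$. By Lemma 4, the limit of $(q,C,e,g)$ almost surely satisfies

$$(-\hbar^{-2}\partial_\tau^2+\alpha q\Pi+\Sigma)\,C=1, \tag{15}$$

$$\int\big[2g\chi(\tau)+\alpha q(\Pi C)(\tau,\tau)\big]d\tau=0. \tag{16}$$

### Step 3: time translation invariance

The law of $C$ is invariant under time shifts. We must show that each realization is.

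We first prove that $u\mapsto C^u=C(\cdot+u,\cdot+u)$ is real analytic, by a version of Angenent's parameter trick [16]. Put $G_0=(1-\hbar^{-2}\partial^2)^{-1}$ and $O=1-\alpha q\Pi-\Sigma$. Equation (15) and its transpose give

$$C=\mathcal K(C):=G_0+G_0(O+OCO)G_0 .$$

At fixed $q,e$, the map $C\mapsto O+OCO$ is analytic near the solution, from continuous kernels to bounded operators. The map $\mathcal K$ commutes with shifts.

Let $F_n$ keep the Fourier modes up to order $n$ in both variables. For any bounded operator $O'$, the kernel $(1-F_n)[G_0O'G_0]$ has uniform norm at most $A\|O'\|/n$. So for large $n$ the map $\mathrm{id}-(1-F_n)\mathcal K$ has an analytic inverse near $C$. It sends $C^u$ to $F_nC^u$, which is a trigonometric polynomial in $u$. This proves analyticity near $u=0$, and the same argument applies near every $u$.

Consequently $C$ is a measurable function of its restriction to $[0,\beta/2]^2$. Analytic continuation recovers it when the two times are less than $\beta/2$ apart, and continuity does the rest.

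Let $\vartheta$ be the reflection $\tau\mapsto-\tau$. Given $x(0)$ and $x(\beta/2)$, the two arcs of a loop are independent and, after reflection, identically distributed. So

$$\mathbb E[\Phi\cdot(\Phi\circ\vartheta)]\ge0$$

for bounded continuous functions $\Phi$ of $q$ and $C|_{[0,\beta/2]^2}$. This passes to the limit, and then extends to bounded measurable functions. By the previous paragraph it holds for every bounded function of $(q,C)$.

Choose $\Phi=C(\tau,\tau')-C(-\tau,-\tau')$. It is odd under $\vartheta$, so it vanishes almost surely. By shift invariance of the law, $C$ is invariant under all reflections. It therefore depends only on $\tau-\tau'$.

Apply the same positivity to $\Phi\sum_jc_j\xi(\tau_j)$, with $\tau_j\in[0,\beta/2]$ and an arbitrary bounded $\Phi$. It gives $\sum c_ic_jC(\tau_i+\tau_j)\ge0$ almost surely. Widder's theorem on exponentially convex functions, with $C(\tau)=C(\beta-\tau)$, yields (10).

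Now $\chi=1/(1+B_0)$ is constant. Equation (15) becomes (11) with $\theta=\sqrt e\,\chi$. In particular $0<C_n\le C_0$ and $S_n>0$. Equation (16) becomes

$$2g\chi+qS_0=0. \tag{17}$$

### Step 4: the centre is a classical ground state

We use Subag's observation [17] that the free energy of many nearly orthogonal replicas concentrates uniformly over their centre. See [18] for quantum TAP theory at the heuristic level.

**Lemma 5.** *Almost surely $e=e_*(q)$.*

*Proof.* Proposition 1 gives $e\ge e_*(q)$. Suppose that $e>e_*(q)+\varepsilon$ with positive probability.

Let $k=\lceil1/\delta\rceil$. Let $\mathcal B$ be the set of $k$-tuples of loops with $\|\eta^i\|_*\le A$ and $|(\eta^i(\tau),\eta^j(\tau'))|\le\delta$ for $i\ne j$. For a unit vector $u\in\mathbb R^M$ and $s\in[0,1]$, let $U$ multiply the component along $u$ by $s$. Treating $m$ and $r$ as free bounded parameters, define

$$\Lambda(m,r,u,s)=\frac1{kN}\log\int_{\mathcal B}\exp\Big(-\frac12\sum_i\int\big|U[r+J(m,\eta^i)+h(\eta^i)]\big|^2d\tau\Big)\prod_iD\eta^i .$$

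On the convex set defined by the first bound in (1), $\Lambda$ is Lipschitz in its parameters, uniformly in $\delta$. The $J$-gradient of $kN\Lambda$ is, up to symmetrization, an average of tensors

$$-\frac1N\sum_i\int U^2[r+J(m,\eta^i)+h(\eta^i)]\otimes(m+\tfrac12\eta^i)\otimes\eta^i\,d\tau .$$

By near orthogonality its squared norm is at most $ANk^2\delta$. So $\Lambda$ is $A\sqrt{\delta/N}$-Lipschitz in $J$.

For a given accuracy, the parameters have a net of size $e^{A'N}$, with $A'$ independent of $\delta$. Gaussian concentration shows that, for small $\delta$ and with high probability, $\sup|\Lambda-\mathbb E\Lambda|$ is as small as we like.

When $r$ is parallel to $u$, rotation invariance gives $\mathbb E\Lambda=\bar\Lambda(\|m\|^2,\|r\|^2,s)$. Write the row $J^u=\sum u_\mu J^\mu$ as $sJ_1+\sqrt{1-s^2}J_2$, with independent copies $J_1,J_2$. Jensen's inequality in $J_2$ gives

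$$\bar\Lambda(q,s^2e,1)\ge\bar\Lambda(q,e,s)-O(1/N). \tag{18}$$

Return to the actual centre $m$, with $r=y(m)$ and $u=r/|r|$. By Proposition 1 there is $\tilde m$ on the same sphere with $\|y(\tilde m)\|^2=s^2e$ and $(1-s^2)e\ge\varepsilon/2$.

For $k$ sufficiently close companions, the loops $\eta^i=x^i-m$ belong to $\mathcal B$. By Lemma 4 they satisfy $\int(y^i\cdot u)^2d\tau\ge cNe$, with $c$ independent of $\delta$. With probability bounded below, such tuples have $G^{\otimes k}$-weight bounded below in $N$. Therefore

$$\Lambda(m,r,u,s)\ge N^{-1}\log Z+c\varepsilon/4-o(1).$$

On the other hand, $\Lambda(\tilde m,y(\tilde m),\cdot,1)\le N^{-1}\log Z$, since the integral covers only part of $Z^k$. For small $\delta$ these two bounds contradict (18) and the uniform concentration. ∎

### Step 5: marginality and stability

Suppose first that $q>0$. If $q\ge q_J$, then $e=0$ and hence $g=0$, which contradicts (17). So $q<q_J$.

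By Proposition 1 and Lemma 5, the function

$$s\mapsto\|sh(m)-\mathbf 1\|^2-e_*(sq)$$

is, in the limit, nonnegative and zero at $s=1$. Its derivative vanishes there, so $2g=qe_*'(q)$. Equation (17) now reads

$$S_0/\chi=-e_*'(q)=\min_\ell z(\ell;q,e).$$

But (11) at $n=0$ says that $S_0/\chi=z(\chi C_0;q,e)$. Hence $\chi C_0=\ell(q)$, and (3) is exactly the equality in (12).

It remains to prove $\theta C_0\le1$ when $q=0$. Rotate $\mathbb R^M$ so that $\mathbf 1$ points along the last axis, and put $W=J^M/\sqrt N$. Use (14) with $v=f(W)\bar x$, where $f$ is a polynomial. Let $\nu_W$ be the limiting spectral measure of $\sqrt{\beta/N}\,\bar x$ with respect to $W$. On $\{q=0\}$ it has mass $C_0$, and it is supported in $[-2,2]$.

On that event Lemma 4 gives $y_M/\sqrt N\approx-\theta$. The last row thus contributes $-\theta\int\lambda f(\lambda)\,d\nu_W$ to (14).

The other rows have target zero and are independent of $W$. We repeat the deletion and summation in the proof of Lemma 4 for them, with the additional field $J^\mu(\xi'(\tau),v)$. It also decorrelates between replicas, and its covariance with $y_\mu(s)$ is $C(\tau,s)(x(s),v)$. All terms containing $m'$ are negligible on $\{q\le\delta\}$ as $\delta\to0$, so no reaction term arises. These rows contribute

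$$\alpha\iint(\Pi\circ C)(\tau,s)\,(x(s),v)\,ds\,d\tau\ \longrightarrow\ S_0\int f\,d\nu_W .$$

Thus $(S_0-\theta\lambda)\nu_W(d\lambda)$ is the semicircle law. By (11), $S_0=1/C_0+\theta^2C_0$. If $\theta C_0>1$, then $S_0>2\theta$. The mass $C_0$ is then the semicircle average of $(S_0-\theta\lambda)^{-1}$, which is less than $1/\theta$. This contradiction completes the proof of Theorem 3. ∎

## Results on the quantum model

We begin with the phase diagram.

**Theorem 6.** *Let $0<\alpha<1$ and $\hbar,T>0$, and put $\varepsilon=\sqrt\hbar+T/\hbar$. There are constants $c,A$, depending only on $\alpha$, with the following properties.*

*(a) Confinement. Every limit of $(q,C)$ almost surely satisfies*

$$0<q_J-q\le A(\varepsilon+\varepsilon^2),\qquad C(0)\le A(\varepsilon+\varepsilon^2).$$

*Thus $\|x(0)\|^2$ approaches $q_J$ when $N\to\infty$ and then $\varepsilon\to0$.*

*(b) Glass. If $\hbar\le c$ and $T\le c\hbar$, then $q>0$ almost surely, and no limit law of $|R_{12}|$ is a point mass.*

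*(c) Liquid. If $T\ge A\hbar$ or $\hbar\ge A$, then $R_{12}\to0$ in probability.*

In particular, at any sufficiently low fixed temperature, raising $\hbar$ takes the system from a liquid to a glass and back to a liquid.

*Proof.* (a) Put $s=q+C(0)$. We have $\theta C_n\le1$, $\Pi_n\le1$ and $q\Pi_0\le1/C_0$. So (11) gives

$$\frac1{\omega_n^2/\hbar^2+s}\le C_n\le\frac{2\hbar^2}{\omega_n^2},\qquad\frac{1-\alpha}{C_0}\le S_0\le\frac2{C_0}. \tag{19}$$

In the convolution defining $B_n$, one index has modulus at least $|n|/2$. Hence $qC_n+B_n\le8s\hbar^2/\omega_n^2$.

For $\omega_n^2\ge\hbar^2s$ it follows that $C_n\Pi_n\ge\hbar^2/(18\omega_n^2)$. Summing over these modes gives $S_0\ge c\hbar^2/(\hbar\sqrt s+T)$. Together with (19) and $C_n\le C_0$, this yields

$$C_0\le A(\sqrt s+\varepsilon)/\hbar,\qquad C(0)=T\sum_nC_n\le TC_0+A\hbar\sqrt{C_0}.$$

Since $s\le q_J+C(0)$, we get $C(0)\le A\varepsilon(1+\varepsilon+\sqrt{C(0)})$. Therefore

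$$C(0)\le A(\varepsilon+\varepsilon^2),\qquad C_0\le A(1+\varepsilon)/\hbar. \tag{20}$$

Finally, $B_0\le C_0C(0)/2$ and $(1-\alpha)/C_0\le S_0\le\alpha C(0)$. Thus

$$\sqrt{e_*(q)}=\theta(1+B_0)\le1/C_0+C(0)/2\le AC(0),$$

and (4) proves (a).

(b) For small $\varepsilon$, part (a) gives $q>0$. To study the overlap, integrate by parts in $J$ in $\mathbb E\langle(h(x(0)),\mathbf 1)\rangle$. A Lipschitz cutoff to $\mathcal G$ costs an exponentially small error. By Lemma 4, $(y(\tau),\mathbf 1)\approx-\upsilon$ with $\upsilon=(e-g)\chi$. In the limit we obtain

$$\alpha-\mathbb E\upsilon=\mathbb E\,\upsilon\Big[qC_0+B_0+\frac\beta2(q^2-R_{12}^2)\Big].$$

Take the functions of (7) with endpoint $q$. The last identity there gives $e-g=\alpha/\rho(0)$. Also $\chi(1+qC_0+B_0)=1+q\ell(q)=\rho(q)$. Hence

$$\mathbb E\big[\upsilon\,(q^2-R_{12}^2)\big]=2\alpha T\,\mathbb E\Big[1-\frac{\rho(q)}{\rho(0)}\Big]>0, \tag{21}$$

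because $\rho$ is strictly decreasing.

Companions have overlap arbitrarily close to $q$. If $|R_{12}|$ were almost surely constant, that constant would therefore equal $q$. This contradicts (21).

(c) Suppose that $q>0$, and put $a=qC_0\Pi_0\in(0,1)$. By marginality, $\theta^2C_0^2=1-\alpha a^2\ge1-\alpha$. Since $e_*\le\alpha$, this gives

$$(1+B_0)/C_0\le K:=\sqrt{\alpha/(1-\alpha)} .$$

As $B_0\ge TC_0^2/2$, we obtain $1/K\le C_0\le2K\beta$.

Equation (11) at $n=0$ gives $S_0C_0=2-\alpha a-\alpha a^2$. In the sum defining $S_0$, separate the zero mode and bound the others by (19):

$$S_0C_0\le2\alpha B_0\Pi_0+\alpha C_0\beta\hbar^2/6\le2\alpha(1-a)+K\beta^2\hbar^2/3 .$$

It follows that

$$K\beta^2\hbar^2/3\ge2-\alpha(2-a+a^2)\ge2(1-\alpha).$$

So $T\le A\hbar$. Then (20) gives $1/K\le A(1+\sqrt\hbar)/\hbar$, so $\hbar\le A$. Outside this region, after enlarging $A$, every limit has $q=0$. ∎

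We now turn to the exponent. Let $Q_\beta(\tau)$ be a subsequential limit of $\mathbb E\langle(x(\tau),x(0))\rangle$ as $N\to\infty$. Let $Q$ be a subsequential limit of $Q_\beta$ as $\beta\to\infty$. Such limits exist by the bounds above.

**Theorem 7.** *Let $0<\alpha<1$ and $\hbar>0$. For every such $Q$, the limits*

$$q_{\rm EA}=\lim_{\tau\to\infty}Q(\tau),\qquad\mathcal A=\lim_{\tau\to\infty}\tau^2\,[Q(\tau)-q_{\rm EA}]$$

*exist and are finite. If $q_{\rm EA}>0$, then $\mathcal A>0$, so that $\nu=2$. This is the case for all sufficiently small $\hbar$, where $0\le q_J-q_{\rm EA}\le A(\alpha)\sqrt\hbar$.*

*Proof.* Constants now depend on $\alpha$ and $\hbar$.

*The limit equations.* For $T\le1$, equations (19) and (20) confine $C_0$ to a compact subset of $(0,\infty)$. They also bound $C(0)$ and make $C$ uniformly Lipschitz. By (10), $C$ decreases on $[0,\beta/2]$, so $C(\tau)\le C_0/(2\tau)$ there.

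By compactness, $Q=\mathbb E[q+C]$ is a mixture of limits of solutions of (11) and (12). Fix one such limit, with $C_0\to c_0$. Its function $C$ is integrable and completely monotone:

$$C(\tau)=\int e^{-s|\tau|}\mu(ds).$$

Hats denote Fourier transforms on $\mathbb R$. Put $\hat B=\frac12\widehat{C^2}$, $\hat D=q\hat C+\hat B$ and $\hat E=\hat D/(1+\hat D)$. The function $\hat D$ is a Stieltjes function of $\omega^2$. The reciprocal of a Stieltjes function is a complete Bernstein function and conversely [19], so $\hat E$ is also a Stieltjes function. Thus $E(\tau)$ is bounded and completely monotone. Put $\hat S=\alpha C(0)-\alpha\widehat{CE}$.

Monotonicity of $C$ gives $C_n\to\hat C(\omega)$ when $\omega_n\to\omega\ne0$. Dominated convergence gives $B_n\to\hat B(\omega)$ and $S_n\to\hat S(\omega)$, also at $\omega=0$. So (11) becomes, for $\omega\neq0$,

$$\Psi(\hat C(\omega),\hat B(\omega))=\frac{\omega^2}{\hbar^2}+\hat S(\omega),\qquad\Psi(u,b)=\frac1u+\theta^2u-\frac{\alpha q}{1+b+qu}. \tag{22}$$

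With $b_0=\hat B(0)$, the zero mode gives $\Psi(c_0,b_0)=\hat S(0)$. By (12), $\Psi_u(c_0,b_0)\le0$, with equality if $q>0$. Moreover

$$\Psi_{uu}\ge2(1-\alpha)/u^3>0. \tag{23}$$

So $\Psi(\cdot,b_0)$ is strictly decreasing on $(0,c_0]$. Fatou's lemma gives $\hat C(0)\le c_0$. Letting $\omega\to0$ in (22), we conclude that $\hat C(0)=c_0$.

*Decay.* For a function $f$, write $\delta f(\omega)=\hat f(0)-\hat f(\omega)$. Subtracting the zero mode from (22) gives

$$\Psi(c_0-\delta C,b_0)-\Psi(c_0,b_0)=\frac{\omega^2}{\hbar^2}+\alpha\,\delta(CE)+\frac{\alpha q\,\delta B}{(1+b_0+q\hat C)(1+\hat B+q\hat C)}. \tag{24}$$

All three terms on the right are nonnegative. By (23),

$$(\delta C)^2\le A[\omega^2+\delta(CE)+\delta B],\qquad\delta E\le q\,\delta C+\delta B. \tag{25}$$

Every integrable completely monotone $f$ satisfies

$$f(\tau)\le A\,\delta f(1/\tau)/\tau, \tag{26}$$

as one checks on the exponentials $e^{-s\tau}$.

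Suppose that $C,E\le A\tau^{-p}$ for some $1\le p<3/2$. Then $\delta(CE)+\delta B\le A\omega^{2p-1}$ for $0<\omega\le1$. Equations (25) and (26) improve the decay to $\tau^{-p-1/2}$. We may start with $p=1$, and a second application with $p=5/4$ gives decay $\tau^{-7/4}$.

Thus $CE$ and $C^2$ have finite second moments, bounded uniformly over the limits. Equation (25) now gives $\delta C\le A\omega$, and (26) gives $C(\tau)\le A\tau^{-2}$.

*The amplitude.* If $\Psi_u(c_0,b_0)<0$, then (24) gives $\delta C=O(\omega^2)$, and so $C=O(\tau^{-3})$.

Otherwise the solution is marginal. Put $\Pi_0=1/(1+b_0+qc_0)$ and $a=qc_0\Pi_0$. Expanding (24) gives $\delta C\sim k\omega$, where

$$k^2=\frac{c_0^3}{1-\alpha a^3}\Big[\frac1{\hbar^2}+\alpha\int_0^\infty\tau^2\Big(CE+\frac{q\Pi_0^2}2C^2\Big)d\tau\Big]>0 .$$

In terms of $\mu$, this says

$$\int\frac{2\,\mu(ds)}{s(s^2+\omega^2)}\sim\frac k\omega\qquad(\omega\downarrow0).$$

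Karamata's Tauberian theorem for Stieltjes transforms [20] gives $\mu[0,s]\sim ks^2/(2\pi)$. This is an Ohmic spectral weight, and it implies $C(\tau)\sim k/(\pi\tau^2)$.

The uniform bound $C\le A\tau^{-2}$ lets us average over the mixture. We obtain

$$q_{\rm EA}=\mathbb Eq,\qquad\mathcal A=\pi^{-1}\,\mathbb E[k\,1_{\rm marginal}].$$

Every solution with $q>0$ is marginal, so $q_{\rm EA}>0$ implies $\mathcal A>0$. The last assertion is Theorem 6(a) with $T\to0$. ∎

## Conclusions and perspectives

The theorems suggest a simple picture. The walls of the canyon stiffen as one moves outwards, so zero-point energy pushes the particle inwards. It stops near the smallest sphere on which the equations can still be satisfied. The classical landscape is glassy there, and the quantum state inherits its marginality. This accounts for both the confinement and the glass, at arbitrarily small $\alpha$.

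Several questions remain open. We have not proved that (11) and (12) have a unique solution, and we have no formula for the free energy. The exact position and the order of the transition between the two regions of Theorem 6 are therefore undetermined. Equation (21) shows that replica symmetry is broken, but it does not give the whole overlap law. Our proofs also do not cover the spherical variant of [2], or $\alpha\ge1$.

The next natural object is the four-point function. Its long-time behaviour in the marginal phase bears on the question about quantum chaos raised in [2].
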